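# How dimension and length scale limit the generalization of MMD nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generators that are fitted by minimizing the empirical maximum mean discrepancy (MMD) on $M$ noise inputs. Dziugaite, Roy, and Ghahramani [4] bounded the estimation error of this procedure. They remarked that, in finite dimension, it is enough to control the fat-shattering dimension of the generators themselves. We determine how much that hypothesis can deliver.

Suppose the one-dimensional projections of the generators have fat-shattering dimension at most $\gamma\varepsilon^{-p}$. For the RBF kernel with length scale $\ell\le\gamma^{1/p}$, output dimension $D\ge2$, and at least $M$ data points, we find the worst-case error in squared MMD, up to constants that depend only on $p$. The lower bound holds for every training rule that sees the noise distribution only through the $M$ inputs, and MMD nets attain it.

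For $D\ge M$ and fixed $\gamma,\ell$, the rate $M^{-1/2}$ holds only when $p<4/3$, whereas in fixed dimension it holds for all $p<2$. The rate is $M^{-1/2}\log M$ at $p=4/3$ and $M^{1-2/p}$ for $4/3<p<2$. For $p\ge2$ the worst-case error does not tend to zero. For the Laplace kernel, the first threshold moves to $p=1$.

## 1 Introduction

This paper asks how many noise inputs are needed to train a generator with high-dimensional outputs. An *MMD net* [4], proposed independently by Li, Swersky, and Zemel [8], passes $M$ noise inputs through a generator and selects the parameters that minimize the kernel two-sample statistic of Gretton et al. [6].

Theorem 1 of [4] bounds the resulting excess in squared MMD. It assumes that the compositions of the kernel with the generators have fat-shattering dimension $O(\varepsilon^{-p})$. The rate is $M^{-1/2}$ for $p<2$, $M^{-1/2}\log^{3/2}M$ for $p=2$, and $M^{-1/p}$ for $p>2$. A remark after that theorem observes that, for a Lipschitz, translation-invariant kernel on a bounded finite-dimensional domain, the hypothesis can be placed on the generators alone. The remark warns that small length scales weaken the bound, and it leaves the cost of the dimension open. That cost matters: the MNIST experiment of [4] generates points in dimension 784 from batches of 500 noise inputs.

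For the RBF kernel, we determine the best possible form of this remark, jointly in the sample size, dimension, length scale, and approximation error. In high dimension a new threshold appears at $p=4/3$. Above it, the error is governed by fluctuations in the *length* of the generated vectors, which single projections barely register.

Several lines of work are close to ours. When the generator's mean embedding is computed exactly, Briol et al. [1] and Chérief-Abdellatif and Alquier [2] obtain bounds with no complexity term. Briol et al. also state such a bound for a simulated objective in smoothly parametrized families. Our lower bound rules out a bound of that kind for general families. Ni and Huo [10] give upper bounds for the simulated objective through the Gaussian complexity of the vector-valued class. The minimax lower bounds in [3, 13] concern the estimation of a single embedding or discrepancy, and do not involve the complexity of a generator class.

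The usual passage from scalar to vector-valued classes is a contraction inequality [5, 9], which loses a power of $D$ when applied coordinate by coordinate. Maurer [9] also showed, using contractions applied to an orthonormal basis, that the Rademacher complexity of the norms of a vector-valued class can far exceed that of its projections. His example is the starting point for our constructions. Our upper bound rests on the entropy theorem of Rudelson and Vershynin [12].

## 2 Learning to sample from finitely many noise inputs

Let $\{G_\theta\}_{\theta\in\Theta}$ be a countable family of measurable maps into $\mathbb R^D$. Let $p_\theta$ be the law of $G_\theta(W)$ when $W$ has the noise distribution $\mathcal N$, and let $P$ be the data distribution. We observe independent samples $W_1,\dots,W_M\sim\mathcal N$ and $X_1,\dots,X_N\sim P$.

### 2.1 Estimation error

Our kernels satisfy $0\le k\le1$ and $k(x,x)=1$. Write $\Phi(x)=k(x,\cdot)$, and let $\mu_P$ and $\mu_\theta$ be the means of $\Phi$ under $P$ and $p_\theta$. Then $\mathrm{MMD}(P,p_\theta)=\|\mu_P-\mu_\theta\|$ in the norm of the reproducing kernel Hilbert space. The *approximation error* is $\inf_\theta\mathrm{MMD}(P,p_\theta)$, and the *estimation error* of $\theta$ is

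$$\mathcal E(\theta)=\mathrm{MMD}^2(P,p_\theta)-\inf_{\theta'}\mathrm{MMD}^2(P,p_{\theta'}).$$

A *training rule* is a possibly randomized map from the two samples to $\Theta$. It may depend on the kernel and the family, but not on $\mathcal N$ or $P$. If a procedure redraws its noise during training, $M$ counts all of its draws.

An *MMD net* is a training rule that minimizes, to within $1/M$, the objective of [4]:

$$\frac1{M(M-1)}\sum_{m\ne m'}k\big(G_\theta(W_m),G_\theta(W_{m'})\big)-\frac2{MN}\sum_{m,n}k\big(G_\theta(W_m),X_n\big).\tag{1}$$

### 2.2 Complexity of the generators

A real-valued class *$\varepsilon$-shatters* $w_1,\dots,w_m$ if there are levels $h_i$ such that, for each $\sigma\in\{\pm1\}^m$, some member $f$ satisfies $\sigma_i(f(w_i)-h_i)\ge\varepsilon$ for all $i$. The fat-shattering dimension $\mathrm{fat}_\varepsilon$ is the supremum of such $m$.

The remark in [4] does not fix a definition for vector-valued classes. We use the class of projections

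$$F=\{w\mapsto\langle u,G_\theta(w)\rangle:\ \|u\|\le1,\ \theta\in\Theta\},$$

which does not depend on a choice of coordinates. For real $p,\gamma>0$, our hypothesis is

$$\mathrm{fat}_\varepsilon(F)\le\gamma\varepsilon^{-p}\quad\text{for all }\varepsilon>0.\tag{2}$$

Applied to one point, (2) gives $\|G_\theta(w)\|\le\gamma^{1/p}$, so the outputs are bounded.

## 3 A family that is hard to train

The simplest of our examples is a single ReLU layer. The noise takes values in $\{\pm e_1,\dots,\pm e_n\}$, and

$$G_\theta(w)=\eta\,\mathrm{ReLU}\big(-\mathrm{diag}(\theta)w\big),\qquad\theta\in\{\pm1\}^n.$$

Each weight decides which of two inputs is sent to the origin. The projections can $\varepsilon$-shatter at most $\min(2n,\eta^2/\varepsilon^2)$ points. For $p<2$, hypothesis (2) therefore allows $\eta$ to be of order $n^{1/2-1/p}$.

An RBF kernel centered at the origin sees all $n$ switches at once, each with strength of order $\eta^2$. If the two inputs in each pair have probabilities that differ by a small multiple of $\sqrt{n/M}$ in relative terms, then $M$ draws cannot reliably identify the right weights. This suggests an error of order

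$$\eta^2\sqrt{n/M}\asymp n^{3/2-2/p}M^{-1/2},$$

which grows with $n$ exactly when $p>4/3$. The appendix makes this calculation rigorous and adapts the example to each regime.

## 4 Sharp generalization bounds for the RBF kernel

Let $k(x,y)=\exp(-\|x-y\|^2/2\ell^2)$. Put

$$\Lambda=\gamma^{1/p}/\ell,\qquad d=\min(D,M),\qquad d_*=\Lambda^{2p/(2-p)}\quad(\text{for }p<2).$$

Define $\rho=\min(1,\tilde\rho)$, where

$$\tilde\rho=\begin{cases}
(\Lambda^2d)^{p/4}M^{-1/2}&\text{if }p<2\text{ and }d\le d_*,\\
\Lambda^{p/(2-p)}M^{-1/2}&\text{if }p<4/3\text{ and }d>d_*,\\
\Lambda^2M^{-1/2}\log(e+d/d_*)&\text{if }p=4/3\text{ and }d>d_*,\\
\Lambda^2d^{3/2-2/p}M^{-1/2}&\text{if }4/3<p<2\text{ and }d>d_*,\\
\Lambda d^{1/2}M^{-1/2}\log\big(e+M/(\Lambda^2d)\big)&\text{if }p=2,\\
\Lambda d^{1/2}M^{-1/p}&\text{if }p>2.
\end{cases}$$

**Theorem 1 (worst-case estimation error).** *Let $D,M\ge2$, $\Lambda\ge1$, and $a\in[0,1]$. There are constants $c,C>0$, depending only on $p$, for which the following hold.*

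*(i) If the family satisfies (2), $N\ge M$, and the approximation error is at most $a$, then every MMD net $\hat\theta$ satisfies*

$$E\,\mathcal E(\hat\theta)\le C(a\rho+\rho^2).$$

*(ii) There is a finite family satisfying (2) with the following property. For every $N$ and every training rule $\hat\theta$, there are distributions $\mathcal N$ and $P$ with approximation error at most $a$ and*

$$E\,\mathcal E(\hat\theta)\ge c(a\rho+\rho^2).$$

All proofs are given in the appendix. Taking $a=1$ gives the rate $\rho$, and taking $a=0$ gives the well-specified rate $\rho^2$. As is usual for minimax bounds, the family in (ii) depends on $M$ and on $p,\gamma,\ell,D$.

Unusual noise is not the source of the lower bound. Suppose a rule uses the family and the noise only through the outputs $G_\theta(W_m)$, as minimization of (1) with fixed tie-breaking does. Compose the generators with a map that sends standard Gaussian noise to $\mathcal N$. This preserves (2) and the distribution of the outputs, so the rule suffers the same error with Gaussian noise.

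**Dimension.** For fixed $\Lambda$, the order of $\rho$ is as follows.

| | $p<4/3$ | $p=4/3$ | $4/3<p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|---|---|
| $D$ fixed | $M^{-1/2}$ | $M^{-1/2}$ | $M^{-1/2}$ | $M^{-1/2}\log M$ | $M^{-1/p}$ |
| $D\ge M$ | $M^{-1/2}$ | $M^{-1/2}\log M$ | $M^{1-2/p}$ | $1$ | $1$ |

Thus (2) gives convergence uniformly in the dimension exactly when $p<2$. It does so without any loss in the rate exactly when $p<4/3$.

**Length scale.** While $d>d_*$, the rate grows as $\ell^{-p/(2-p)}$ for $p<4/3$ and as $\ell^{-2}$ for $4/3<p<2$. For $1<p<2$, this is faster than the growth of the kernel's Lipschitz constant, which is of order $1/\ell$.

The planar case also limits any improvement of Theorem 1 of [4] under its own hypotheses.

**Corollary 1 (the original rates).** *Let $D=2$ and $\gamma=\ell=1$, and take the unit disc as the observation space. The families in Theorem 1(ii) satisfy both fat-shattering hypotheses of [4, Theorem 1] with exponent $p$ and a constant depending only on $p$. Hence the rate in $M$ of that theorem is optimal for $p\ne2$. At $p=2$, its factor $\log^{3/2}M$ cannot be replaced by $o(\log M)$.*

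## 5 Other radial kernels

The experiments in [4] also tried rational quadratic and Laplace kernels. Both are mixtures of RBF kernels:

$$k(x,y)=\phi(\|x-y\|),\qquad\phi(r)=E\,e^{-T^2r^2/2},\tag{3}$$

for a random variable $T\ge0$. In high dimension, the behavior of $\phi$ at zero determines the rate.

**Theorem 2 (dimension-free rates).** *Let $k$ have the form (3), with $1-\phi(r)\asymp r^\beta$ on $(0,1]$ for some $\beta\in(0,2]$. Let $p\ne2\beta/(1+\beta)$ and $N\ge M\ge2$, and put*

$$\nu=\min\Big\{\tfrac12,\ \beta\max\big(0,\tfrac1p-\tfrac12\big)\Big\}.$$

*Under (2), every MMD net has $E\,\mathcal E(\hat\theta)\le CM^{-\nu}$ in every dimension. If $D\ge M$, there is a finite family satisfying (2) on which every training rule has $E\,\mathcal E(\hat\theta)\ge cM^{-\nu}$ for some $\mathcal N$ and $P$. The constants depend only on $p$, $\gamma$, and $\phi$.*

The rational quadratic kernel has $\beta=2$ and shares the threshold $4/3$. The Laplace kernel has $\beta=1$. Its rate is $M^{-1/2}$ for $p<1$ and $M^{1/2-1/p}$ for $1<p<2$.

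## 6 Conclusion

A fat-shattering bound on the projections of the generators controls MMD nets in every fixed dimension. For the RBF kernel it controls them uniformly in the dimension only when $p<2$, and at the parametric rate only when $p<4/3$. Changing the training objective cannot improve these worst-case rates, so long as the noise distribution is accessed through $M$ independent draws. Better guarantees require more draws or further assumptions on the model.

## A Proofs

Except in the proof of Theorem 2, the constants $c,C>0$ depend only on $p$ and may change from line to line. Dividing outputs and data by $\ell$, we assume that $\ell=1$ and $\mathrm{fat}_\varepsilon(F)\le(\Lambda/\varepsilon)^p$. For $p<2$ we write

$$r_n=\Lambda n^{1/2-1/p},$$

so that $r_n\le1$ exactly when $n\ge d_*$.

### A.1 Known results

Let $H(A,\|\cdot\|,\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $A$.

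**Theorem 3 ([12, Theorem 1.3 and the remark following it]).** *Suppose a class $A$ satisfies $\mathrm{fat}_{b\varepsilon}(A)\le\frac12\mathrm{fat}_\varepsilon(A)$ for some $b>1$ and all $\varepsilon>0$. Then $H(A,L_4(\mu),\varepsilon)\le C_b\,\mathrm{fat}_{c_b\varepsilon}(A)$ for every finitely supported probability measure $\mu$.*

To apply this to $F$, add new points $1,2,\dots$ to the domain. Extend each member of $F$ in all ways that satisfy $|f(i)|\le\Lambda i^{-1/p}$. The enlarged class has fat-shattering dimension between $\lfloor(\Lambda/\varepsilon)^p\rfloor$ and twice that number, so it satisfies the hypothesis with $b=4^{1/p}$. Therefore

$$H(F,L_2(\mu),\varepsilon)\le H(F,L_4(\mu),\varepsilon)\le C(\Lambda/\varepsilon)^p.\tag{4}$$

On $\mathbb C^M$, let $\|\cdot\|_q$ be the $L_q$ norm for the uniform probability measure on the coordinates. With independent uniform signs $\sigma_m$, set

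$$S(A)=\sup_{f\in A}\Big|\frac1M\sum_m\sigma_mf_m\Big|,\qquad R(A)=\big(E\,S(A)^2\big)^{1/2}.$$

**Theorem 4 (Dudley's bound; see [15, Chapter 8]).** *Suppose $\|f\|_2\le s$ on $A$ and $H(A,\|\cdot\|_2,\varepsilon)\le C(B/\varepsilon)^p$ for all $\varepsilon>0$, where $B\ge s$. Then $R(A)\le C's\,\psi(B/s)$, where*

$$\psi(x)=\begin{cases}x^{p/2}M^{-1/2}&\text{if }p<2,\\ xM^{-1/2}\log(e+M/x^2)&\text{if }p=2,\\ xM^{-1/p}&\text{if }p>2.\end{cases}$$

This is the chaining bound $R(A)\le C\big(\varepsilon_0+M^{-1/2}\int_{\varepsilon_0}^s(1+\sqrt H)\,d\varepsilon\big)$, with $\varepsilon_0=0$ for $p<2$ and $\varepsilon_0=\min(s,BM^{-1/p})$ otherwise. Note that $\psi(tx)\le t\psi(x)$ for $t\ge1$.

**Theorem 5 (a case of Chevet's inequality [15, Theorem 8.7.1]).** *For $p\ge2$, an $M\times n$ matrix of independent uniform signs has expected $\ell_2\to\ell_p$ operator norm at most $C(\sqrt n+M^{1/p})$.*

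### A.2 The lower bound

All of our families follow one template. Fix integers $1\le n_1,\dots,n_J\le M$, a point $z$, and a map $\Gamma:(0,1]\times\{\pm1\}^J\to\mathbb R^D$.

A noise input is a triple $w=(\iota,v,s)\in\{0,1\}\times(0,1]\times\{\pm1\}^J$. Its *cell at level $j$* is $b_j(v)=\lceil n_jv\rceil$. A parameter $\theta$ assigns a sign $\theta_{j,b}$ to each cell of each level, and

$$G_\theta(w)=\begin{cases}\Gamma\big(v,(\theta_{j,b_j(v)}s_j)_{j\le J}\big)&\text{if }\iota=1,\\ z&\text{if }\iota=0.\end{cases}\tag{5}$$

The first lemma uses Assouad's method [14, Chapter 2].

**Lemma 1.** *Let $f=\Phi(0)-\Phi(z)$. Suppose that changing $s_j$ from $-1$ to $+1$ always increases $f(\Gamma(v,s))$ by at least $\lambda_j\ge0$. Put $L=\frac1{32}\sum_j\lambda_j\sqrt{n_j/M}$. For every $a\in[0,1]$ and every training rule, there are $\mathcal N$ and $P$ with approximation error at most $a$ and $E\,\mathcal E(\hat\theta)\ge aL+L^2/2$.*

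*Proof.* Let $\delta_j=\frac14\sqrt{n_j/M}$. For $\omega\in\Theta$, define $\mathcal N_\omega$ as follows. The variables $\iota$ and $v$ are independent and uniform. Given them, the $s_j$ are independent with means $\delta_j\omega_{j,b_j(v)}$.

Under $\mathcal N_\omega$, the law $p_\omega$ of $G_\omega(W)$ is the same for every $\omega$. Obtain $P$ from this law by moving mass $a/2$ from $z$ to $0$. The data then carry no information about $\omega$. Also $\mu_P-\mu_\omega=af/2$ and $\|f\|^2\le2$, so the approximation error is at most $a$.

Put $Z(\theta)=\langle f,\mu_\omega-\mu_\theta\rangle$. Expanding the square gives

$$\mathcal E(\theta)\ge\|\mu_P-\mu_\theta\|^2-\|\mu_P-\mu_\omega\|^2=aZ(\theta)+\|\mu_\omega-\mu_\theta\|^2\ge aZ(\theta)+Z(\theta)^2/2.$$

In a cell where $\theta$ and $\omega$ disagree, the $j$th sign passed to $\Gamma$ is positive with probability smaller by $\delta_j$. Changing one level at a time yields

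$$Z(\theta)\ge\frac12\sum_j\frac{\lambda_j\delta_j}{n_j}\,\#\{b:\theta_{j,b}\ne\omega_{j,b}\}.$$

If $\omega$ and $\omega'$ differ in one sign at level $j$, then

$$\mathrm{KL}\big(\mathcal N_\omega^{\otimes M},\mathcal N_{\omega'}^{\otimes M}\big)=\frac M{n_j}\,\delta_j\log\frac{1+\delta_j}{1-\delta_j}\le\frac16.$$

By Pinsker's inequality, the total variation distance is below $1/2$. So when $\omega$ is uniform, every rule gets each sign wrong with probability at least $1/4$. Hence $E\,Z(\hat\theta)\ge L$. Jensen's inequality gives the claimed bound on average over $\omega$, and therefore for some $\omega$. ∎

The second lemma is our means of verifying (2).

**Lemma 2.** *If $F$ $\varepsilon$-shatters $w_1,\dots,w_m$, then for all $\alpha\in\mathbb R^m$,*

$$\varepsilon\sum_i|\alpha_i|\le\sup_\theta\Big\|\sum_i\alpha_iG_\theta(w_i)\Big\|.\tag{6}$$

*In particular, if $\alpha$ is standard Gaussian on a subspace of codimension at most $m/2$, then*

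$$\varepsilon^2m^2\le C\,E\sup_\theta\Big\|\sum_i\alpha_iG_\theta(w_i)\Big\|^2.\tag{7}$$

*Proof.* Let $f_+,f_-\in F$ realize the sign pattern of $\alpha$ and its negative. Then $\sum_i\alpha_i(f_+-f_-)(w_i)\ge2\varepsilon\sum_i|\alpha_i|$, which gives (6). In the Gaussian case, the variances of the $\alpha_i$ are at most $1$ and sum to at least $m/2$. Hence $E\sum_i|\alpha_i|\ge m/\sqrt{2\pi}$. ∎

Such a Gaussian vector also satisfies $E(\sum_{i\in I}\alpha_i)^2\le|I|$ for every index set $I$.

*Proof of Theorem 1(ii).* We will construct $\Gamma$, with values in $\mathbb R^{d-1}$, that has three properties:

- **(a)** $\|\Gamma\|\le C$.
- **(b)** Changing $s_j$ from $-1$ to $+1$ decreases $\|\Gamma\|^2$ by at least $g_j\ge0$, where $\sum_jg_j\sqrt{n_j/M}\ge c\rho$.
- **(c)** If $m$ inputs with $\iota=1$ are $\varepsilon$-shattered, then $\varepsilon\le C\Lambda m^{-1/p}$.

These properties suffice. Take $z=e_d$. A shattered set cannot contain two inputs on which every generator takes equal values, so it contains at most one input with $\iota=0$. Property (c) therefore extends to all shattered sets, with (a) and (6) covering single points.

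Now multiply $\Gamma$ and $z$ by a constant $\kappa=\kappa(p)>0$ small enough that (2) holds. For $y\perp z$ we have $f(y)=(1-e^{-\kappa^2/2})e^{-\|y\|^2/2}$. By (a) and (b), Lemma 1 applies with $\lambda_j=cg_j$ and gives the theorem.

When checking (c), we let $I_{j,b,\pm}$ index the shattered inputs with $b_j(v)=b$ and $s_j=\pm1$.

**Case $p<2$.** Take integers $d_j\le n_j$ with $\sum_jd_j\le d-1$ and $n_{j+1}\ge2n_j$. Take orthonormal vectors $e_{j,r}$, for $0\le r<d_j$, and set

$$\Gamma(v,s)=\sum_j\eta_j\,\mathbf 1\{s_j=-1\}\,e_{j,\;b_j(v)\bmod d_j}.\tag{8}$$

Then $g_j=\eta_j^2$.

In (7), require $\alpha$ to sum to zero on each $I_{j,b,\pm}$ with $n_j\le m/8$. These are at most $m/2$ constraints, and they cancel those levels for every $\theta$. At any other level, each coordinate collects at most $2n_j/d_j$ cells. By Cauchy–Schwarz, that level contributes at most

$$2\eta_j^2\,\frac{n_j}{d_j}\sum_{b,\pm}\Big(\sum_{i\in I_{j,b,\pm}}\alpha_i\Big)^2$$

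to the squared norm, whatever $\theta$ is. Taking expectations gives

$$\varepsilon^2m\le C\sum_{j:\,n_j>m/8}\eta_j^2\,n_j/d_j.\tag{9}$$

If $\eta_j^2n_j/d_j\le Cr_{n_j}^2$ for all $j$, the right side is at most $Cr_m^2$, which is (c). Both choices below satisfy this condition.

- If $d\le d_*$, use one level, with $\eta_1=1$, $d_1=d-1$, and $n_1=\min(M,\lceil(\Lambda^2d)^{p/2}\rceil)$. Here $n_1\ge d$ because $d\le d_*$. Property (a) is clear, and (b) holds because $\sqrt{n_1/M}\ge\rho$.
- If $d>d_*$, let $n_j=d_j$ run through those of $1,2,4,\dots$ that lie in $[d_*/4,d/2]$, and let $\eta_j=r_{n_j}$. These integers sum to at most $d-1$. The smallest is at most $d_*$, and the largest exceeds $d/4$. The $\eta_j$ decrease geometrically from a bounded value, which gives (a). Finally,
$$\sum_jg_j\sqrt{n_j/M}=\Lambda^2M^{-1/2}\sum_jn_j^{3/2-2/p}.$$
To obtain (b), keep the first term when $p<4/3$, all terms when $p=4/3$, and the last term when $p>4/3$.

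**Case $p=2$.** Put $d'=d-1$, $h_1=\lfloor\min(\Lambda^2,M/d')\rfloor$, $h_j=4^{j-1}h_1$, and $n_j=d'h_j$. Use all $J$ levels with $n_j\le M$. Let $\eta_j=2^{-j-1}$, so that $\eta_j\le\Lambda/\sqrt{h_j}$, and set

$$\Gamma(v,s)=\Big(1-\sum_j\eta_js_j\Big)e_{\lceil d'v\rceil}.$$

The scalar factor lies in $[1/2,3/2]$. So (a) holds, and we may take $g_j=2\eta_j$. Since $J\ge\max\{1,\log_4(M/n_1)\}$,

$$\sum_jg_j\sqrt{n_j/M}=\tfrac12J\sqrt{n_1/M}\ge c\rho.$$

For (c), divide the shattered inputs into groups according to $\lceil d'v\rceil$. A group $I$ meets at most $h_j$ cells of level $j$, and no cell meets two groups. Within $I$, require $\alpha$ to sum to zero on each $I_{j,b,\pm}$ with $h_j\le|I|/8$. Altogether these are at most $m/2$ constraints.

The remaining levels have $\sum_j\eta_j\le C\Lambda|I|^{-1/2}$. The coordinate of $\sum_i\alpha_iG_\theta(w_i)$ that belongs to $I$ therefore has absolute value at most

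$$\Big|\sum_{i\in I}\alpha_i\Big|+C\Lambda\Big(\sum_{i\in I}\alpha_i^2\Big)^{1/2}.$$

Now (7) gives $\varepsilon^2m^2\le C\Lambda^2m$, which is (c).

**Case $p>2$.** Normalizing the rows of the matrix in Theorem 5 gives unit vectors $u_1,\dots,u_M\in\mathbb R^{d-1}$ with

$$K:=\sup_{\|x\|\le1}\Big(\sum_b|\langle x,u_b\rangle|^p\Big)^{1/p}\le C\big(1+M^{1/p}d^{-1/2}\big).$$

In particular, $\rho K\le C\Lambda$. Use one level, with $n_1=M$ and

$$\Gamma(v,s)=(1-\rho s)\,u_{b_1(v)}.$$

Then (a) holds, and (b) holds with $g_1=4\rho$.

A shattered set contains at most two inputs from each cell. Let $b(i)$ be the cell of the $i$th input. Apply (6) with independent uniform signs $\alpha_i$, and then Hölder's inequality:

$$\varepsilon m\le E\Big\|\sum_i\alpha_iu_{b(i)}\Big\|+\rho\sup_{\|x\|\le1}\sum_i|\langle x,u_{b(i)}\rangle|\le\sqrt m+2\rho Km^{1-1/p}.$$

The right side is at most $C\Lambda m^{1-1/p}$, which is (c). ∎

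### A.3 The upper bound

Fix inputs $w_1,\dots,w_M$. We identify $F$ with its restriction to these inputs and write $y_m=G_\theta(w_m)$.

The next lemma finds subspaces, depending on $\theta$, that nearly contain the outputs. Its volume argument is of the kind used to analyze greedy algorithms in [7].

**Lemma 3.** *Let $p<2$. For each $\theta$ there are subspaces $V_1\subset V_2\subset\cdots$, with $\dim V_n\le2n$, such that*

$$\max_m\mathrm{dist}(y_m,V_n)\le Cr_n,\qquad\big\|(\langle u,y_m\rangle)_m\big\|_2\le Cr_n/\sqrt n\quad\text{for unit }u\perp V_n.$$

*For $n\ge d$, the space $V_n$ contains every $y_m$.*

*Proof.* Suppose $F$, viewed in some $L_2(\mu)$, contains an $n$-dimensional ellipsoid whose semiaxes have geometric mean at least $s$. Comparing volumes gives $H(F,L_2(\mu),s/e)\ge n$. By (4), $s\le C\Lambda n^{-1/p}=Cr_n/\sqrt n$. We use this observation twice.

First, take $\mu$ uniform on all $M$ inputs. The $n$th singular value of the map $u\mapsto(\langle u,y_m\rangle)_m$ is then at most $Cr_n/\sqrt n$.

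Second, select outputs one at a time, each as far as possible from the span of those already selected. Stop if they span all the outputs. Suppose that after $n$ selections some output is still at distance $h>0$ from the span. Then each selected output was at distance at least $h$ from the span of its predecessors, so their Gram determinant is at least $h^{2n}$. Taking $\mu$ uniform on the selected inputs, we may use $s=h/\sqrt n$. Hence $h\le Cr_n$.

Let $V_n$ be spanned by the first $n$ right singular vectors and the first $n$ selected outputs, or by all of them if there are fewer. ∎

Let $\hat\mu_\theta=M^{-1}\sum_m\Phi(G_\theta(W_m))$ and $\Delta=\sup_\theta\|\hat\mu_\theta-\mu_\theta\|$.

**Lemma 4.** *For the RBF kernel and $\Lambda\ge1$, we have $E\Delta^2\le C\rho^2$.*

*Proof.* Always $\Delta\le2$. By symmetrization, it is enough to show that, for fixed inputs,

$$E_\sigma\sup_\theta\Big\|\frac1M\sum_m\sigma_m\Phi(y_m)\Big\|^2\le C\tilde\rho^2.$$

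Let $g$ be standard Gaussian in $\mathbb R^D$, independent of $\sigma$. The Fourier representation of the kernel, familiar from random features [11], gives

$$\Big\|\sum_mc_m\Phi(x_m)\Big\|^2=E_g\Big|\sum_mc_me^{i\langle g,x_m\rangle}\Big|^2\tag{10}$$

for real coefficients $c_m$.

We also use the following device. Suppose that sets $A_1,A_2,\dots\subset\mathbb C^M$, not depending on $\theta$, satisfy $R(A_t)\le t^3R_0$. Suppose that positive integers $\tau_\theta(g)$ satisfy $E_g\tau_\theta^8\le C$ for every $\theta$. By Markov's inequality,

$$E_\sigma\sup_\theta E_g\,S(A_{\tau_\theta})^2\le C\sum_tt^{-8}R(A_t)^2\le CR_0^2.\tag{11}$$

Because the sets $A_t$ are shared by all $\theta$, we will never have to cover the possible subspaces. Below, functions and products of vectors act coordinatewise.

*Step 1: projections of low rank.* For each $\theta$, let $\Pi$ be an orthogonal projection of rank at most $2n$. The vector $(\langle g,\Pi y_m\rangle)_m$ lies in $\|\Pi g\|F$. Take

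$$A_t=\{e^{i\xi}:\xi\in t\sqrt n\,F\},\qquad\tau_\theta=\big\lceil\max(1,\|\Pi g\|/\sqrt n)\big\rceil.$$

By (4) and Theorem 4, $R(A_t)\le Ct\,\psi(\Lambda\sqrt n)$. Then (10) and (11) give

$$\Big(E_\sigma\sup_\theta\Big\|\frac1M\sum_m\sigma_m\Phi(\Pi y_m)\Big\|^2\Big)^{1/2}\le C\psi(\Lambda\sqrt n).\tag{12}$$

Taking $n=d$ and projecting onto the span of the outputs proves the lemma for $p\ge2$, and also for $p<2$ with $d\le d_*$.

*Step 2: doubling the rank.* Now let $p<2$ and $d>d_*$. Let $\Pi_n$ project onto the space $V_n$ of Lemma 3, and put

$$U_n=\frac1M\sum_m\sigma_m\Phi(\Pi_ny_m).$$

We claim that, for $n\ge d_*$ and $r=r_n\le1$,

$$\big(E_\sigma\sup_\theta\|U_{2n}-U_n\|^2\big)^{1/2}\le C(r+r^2\sqrt n)M^{-1/2}.\tag{13}$$

Let $Q=\Pi_{2n}-\Pi_n$, $\xi_m=\langle\Pi_ng,y_m\rangle$, and $\zeta_m=\langle Qg,y_m\rangle$. The vectors $\xi$ and $\zeta$ are independent. Each $\zeta_m$ is Gaussian with variance at most $Cr^2$. Hence

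$$\tau_\theta=\big\lceil\max\big(1,\ \|\Pi_{2n}g\|/\sqrt n,\ \|\zeta\|_8/r\big)\big\rceil$$

has eighth moment at most $C$, and $\xi,\zeta\in\tau_\theta\sqrt n\,F$.

Write $e^{ix}-1=ix+\chi(x)$. By (10),

$$\|U_{2n}-U_n\|^2\le2E_g\Big|\frac1M\sum_m\sigma_me^{i\xi_m}\zeta_m\Big|^2+2E_g\Big|\frac1M\sum_m\sigma_me^{i\xi_m}\chi(\zeta_m)\Big|^2.\tag{14}$$

*The linear term.* Integrating out $Qg$ turns the first expectation in (14) into

$$E_g\Big\|\frac1M\sum_m\sigma_me^{i\xi_m}Qy_m\Big\|^2\le2E_g\sup_u\Big|\frac1M\sum_m\sigma_me^{i\xi_m}\langle u,y_m\rangle\Big|^2.$$

Here $u$ ranges over the real unit ball of the range of $Q$, and the factor $2$ accounts for real and imaginary parts. By Lemma 3, the supremum is at most $S(A_{\tau_\theta})^2$, where now

$$A_t=\big\{e^{i\xi}f:\ \xi\in t\sqrt n\,F,\ f\in F,\ \|f\|_\infty\le Cr,\ \|f\|_2\le Cr/\sqrt n\big\}.$$

Two members of this set satisfy

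$$\|e^{i\xi}f-e^{i\xi'}f'\|_2\le Cr\|\xi-\xi'\|_2+\|f-f'\|_2.$$

By (4), Theorem 4 applies with $s=Cr/\sqrt n=C\Lambda n^{-1/p}$ and $B=Ct\Lambda(1+r\sqrt n)$. It gives

$$R(A_t)\le Cr\big(t(1+r\sqrt n)\big)^{p/2}M^{-1/2}\le Ct(r+r^2\sqrt n)M^{-1/2}.$$

*The remainder.* The second expectation in (14) is at most $E_gS(A'_{\tau_\theta})^2$, where

$$A'_t=\big\{e^{i\xi}\chi(\zeta):\ \xi,\zeta\in t\sqrt n\,F,\ \|\zeta\|_8\le tr\big\}.$$

We have $|\chi(x)|\le x^2/2$ and $|\chi(x)-\chi(x')|\le(|x|+|x'|)|x-x'|$. So members of $A'_t$ have $\|\cdot\|_2$ norm at most $t^2r^2$. By Hölder's inequality,

$$\|e^{i\xi}\chi(\zeta)-e^{i\xi'}\chi(\zeta')\|_2\le t^2r^2\|\xi-\xi'\|_4+2tr\|\zeta-\zeta'\|_4.$$

Since $r\le1$, the $L_4$ estimate in (4) lets us apply Theorem 4 with $s=t^2r^2$ and $B=t^3r\Lambda\sqrt n$. Here $B/s=tn^{1/p}$, so

$$R(A'_t)\le Ct^3r^2\sqrt{n/M}.$$

Applying (11) to both terms of (14) proves (13).

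*Step 3: summation.* Let $n_0=\lceil d_*\rceil$. By (12), $U_{n_0}$ contributes at most $C\sqrt{d_*/M}$. Add the increments (13) for $n=n_0,2n_0,4n_0,\dots$ below $d$. After the last increment, the projection fixes every output. The corresponding $r_n$ have bounded sum, so the total is at most

$$CM^{-1/2}\Big(\sqrt{d_*}+\Lambda^2\sum_{n=2^jn_0<d}n^{3/2-2/p}\Big).$$

Since $\sqrt{d_*}=\Lambda^{p/(2-p)}=\Lambda^2d_*^{3/2-2/p}$, this is at most $C\tilde\rho$ in each of the three remaining regimes. ∎

*Proof of Theorem 1(i).* Let $\hat\mu_X=N^{-1}\sum_n\Phi(X_n)$. The first term of (1) equals

$$\|\hat\mu_\theta\|^2-\frac{1-\|\hat\mu_\theta\|^2}{M-1}.$$

Thus $\hat\theta$ minimizes $\|\hat\mu_\theta-\hat\mu_X\|^2$ to within $3/M$. By the triangle inequality,

$$\mathrm{MMD}(P,p_{\hat\theta})\le\inf_\theta\mathrm{MMD}(P,p_\theta)+Y,\qquad Y=2\Delta+2\|\hat\mu_X-\mu_P\|+\sqrt{3/M}.$$

It follows that $\mathcal E(\hat\theta)\le2aY+Y^2$. We have $E\|\hat\mu_X-\mu_P\|^2\le1/N$ and $\rho\ge M^{-1/2}$, so Lemma 4 gives $EY^2\le C\rho^2$. ∎

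### A.4 Consequences

*Proof of Corollary 1.* Both classes in [4, Theorem 1] are contained in $\{k(x,G_\theta(\cdot)):\|x\|\le1,\ \theta\in\Theta\}$. The kernel is $1$-Lipschitz in each argument. Cover the disc by a net, and cover the two coordinates of $G_\theta$ using (4). This bounds the $L_2(\mu)$ entropy of the class by $C\varepsilon^{-p}$, uniformly in $\mu$.

If the class $\varepsilon$-shatters $m$ points, a packing of the Hamming cube gives $e^{cm}$ members that are $\varepsilon$-separated under the uniform measure on those points. Hence $m\le C\varepsilon^{-p}$.

The bound of [4] holds at every confidence level, so it implies the same rate in expectation. The claims now follow from Theorem 1(ii) with $a=1$. ∎

*Proof of Theorem 2.* The upper bound is trivial for $p\ge2$, so let $p<2$. The difference

$$\|\hat\mu_\theta-\hat\mu_X\|^2-\|\mu_\theta-\mu_P\|^2$$

is linear in the kernel. For each RBF component of (3), its absolute value is at most $4(\Delta+\|\hat\mu_X-\mu_P\|)$. As before, $\hat\theta$ minimizes the first term to within $3/M$. Lemma 4 therefore gives

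$$E\,\mathcal E(\hat\theta)\le C\,E\rho(\Lambda_T),\qquad\Lambda_T=\max(1,\gamma^{1/p}T),$$

where $\rho(\Lambda)$ displays the dependence of $\rho$ on $\Lambda$.

Put $t_0=M^{1/p-1/2}$. Let $q=p/(2-p)$ if $p<4/3$, and let $q=2$ if $p>4/3$. If $p=4/3$, then $\beta<2$ by assumption, and we fix $q\in(\beta,2)$. The definition of $\rho$ shows that, for every $D$,

$$\rho(\Lambda)\le C\min\{1,(\Lambda/t_0)^q\}.$$

For $t\ge1$, the assumption on $\phi$ gives $E\min(1,\Lambda_T^2/t^2)\le Ct^{-\beta}$. If $q=2$, this yields $E\rho(\Lambda_T)\le Ct_0^{-\beta}$. Otherwise $q\ne\beta$, and integrating the tail bound $\Pr(\Lambda_T\ge t)\le Ct^{-\beta}$ yields $E\rho(\Lambda_T)\le Ct_0^{-\min(q,\beta)}$. When $q<\beta$ we have $t_0^{-q}=M^{-1/2}$. In every case the bound is at most $CM^{-\nu}$.

For the lower bound, let $p>0$ be arbitrary. Use (8) with $z=e_D$ and one level, where

$$n_1=d_1=n\in\{1,M-1\},\qquad\eta=\min(1,n^{1/2-1/p}).$$

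The derivation of (9) did not involve $p$. It shows that $m$ shattered inputs with $\iota=1$ satisfy $m<8n$ and $\varepsilon\le C\eta/\sqrt m$. Hence $\varepsilon\le Cm^{-1/p}$. As before, multiplying the family by a small constant $\kappa\le1$ gives (2).

The increment in Lemma 1 is then

$$E\Big[\big(1-e^{-T^2\kappa^2/2}\big)\big(1-e^{-T^2\kappa^2\eta^2/2}\big)\Big]\ge\big(1-\phi(\kappa)\big)\big(1-\phi(\kappa\eta)\big)\ge c\eta^\beta,$$

because both factors increase with $T$. Lemma 1 with $a=1$ gives an error of at least $c\eta^\beta\sqrt{n/M}$. For one of the two choices of $n$, this is at least $cM^{-\nu}$. ∎
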